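\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][]{\par\medskip\noindent\textit{Proof#1.\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\1}{\openone}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\Eerr}{\mathcal E_{\rm err}}
\newcommand{\Esc}{\mathcal E_{\rm sc}}
\newcommand{\EO}{\mathcal E_\Omega}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{Mixed State Quantum Data Compression: the Error Exponent up to a Sharp\protect\\ Factor of Two, and the Entanglement-Assisted Strong Converse Exponent}
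\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khanian and Winter found the qubit and ebit rates at which a finite-dimensional system can be compressed while its joint state with an arbitrary reference is preserved. Their rates also suffice for a more demanding, purified source, and they asked how the two sources are related. We compare them on the exponential scale, under the block fidelity criterion. For every source and every rate pair, the optimal error exponent lies between that of the purified source and twice that value. The lower value is exact if no completely positive map other than the identity fixes the Koashi--Imoto reduced source, which is the case for almost all states with a nontrivial reference. The factor two cannot be lowered, even for classical sources with three letters. With unlimited entanglement, we also determine the strong converse exponent of every source, as a single-letter optimization over completely positive maps.
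\end{abstract}

\maketitle

\section{How well can a quantum source be reproduced?}

In the model of Khanian and Winter \cite{KW}, a source is a state $\rho^{AR}$. The sender holds $A$, and the receiver has to recreate it together with its correlations with an inaccessible reference $R$. This contains the pure sources of Schumacher \cite{Schumacher} and the mixed ensembles of Koashi and Imoto \cite{KI01}. The main theorem of \cite{KW} says that $Q$ qubits and $E$ ebits per copy suffice exactly when
\begin{equation}\label{region}
 Q\ge S(CQ)-\tfrac12S(C),\qquad Q+E\ge S(CQ),
\end{equation}
where the systems $C$ and $Q$ are the classical and quantum parts of the Koashi--Imoto decomposition. At these rates one can even preserve a source $\Omega$ whose reference holds a copy of $C$ and a purification of $Q$. Two questions were left open in \cite{KW}: whether a strong converse holds, and how the given source is related to $\Omega$ beyond the equality of their rates.

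Kuroiwa \cite{Kuroiwa} has answered the first, proving that the fidelity decays exponentially outside the region (\ref{region}); see also the earlier work \cite{Khanian}. The optimal exponent was left undetermined there. Exact exponents are known in ordinary classical source coding \cite{CK} and for pure sources, where Hayashi \cite{Hayashi} found the unassisted error exponent and Berta and Yao \cite{BY} the strong converse exponent of blind compression. Mixed sources have also been studied with an error per letter \cite{ALT,KKL}, which is a weaker criterion than ours. To our knowledge, neither exponent of the block fidelity has been determined for general mixed sources.

We first ask how much faster the error can vanish if the code is not required to preserve $\Omega$. The exponent can at most double (Theorem~\ref{thm:err}). For a class of sources that we call rigid, which contains almost all states with $|R|\ge2$, it does not improve at all, and so we obtain their exact error exponent at every rate pair. Rigidity is the Koashi--Imoto property with channels replaced by arbitrary completely positive maps. Such maps appear because an exponentially small error is decided by rare events, and conditioning a code on a rare event destroys trace preservation. Without rigidity, the decoder may be able to manufacture rare outputs from common inputs. We show that this can bring the exponent arbitrarily close, in ratio, to twice that of $\Omega$ (Theorem~\ref{thm:two}).

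We then turn to rates that are too small. For unlimited entanglement we find the exact strong converse exponent of every source (Theorem~\ref{thm:sc}), which settles the assisted case of the question left in \cite{Kuroiwa}. The formula involves the R\'enyi mutual information that governs entanglement-assisted communication \cite{GW,LY}, extended to maps that need not preserve the trace. We linearize the fidelity as Berta and Tomamichel do \cite{BT}, use completely bounded norms as Gupta and Wilde do \cite{GW}, and adapt the pinching arguments of \cite{HT,MO}.

Section~\ref{sec:task} defines the exponents. Section~\ref{sec:results} states the theorems and gives the codes, and Sec.~\ref{sec:converse} proves the converses. Four lemmas used along the way are proved in Sec.~\ref{sec:lemmas}. Section~\ref{sec:disc} lists what remains open.

\medskip
\textbf{Notation and tools.}
All spaces are finite-dimensional and logarithms are binary. We write $\|\cdot\|_p$ for Schatten norms and $F(X,Y)=\|\sqrt X\sqrt Y\|_1$ for $X,Y\ge0$. CP means completely positive, and a channel is a trace-preserving CP map. The Choi matrix of $\Lambda:A\to\hat A$ is $J=\sum_{a,b}\ket a\bra b\otimes\Lambda(\ket a\bra b)$. Shannon entropy and relative entropy are $H$ and $D$. For a type $t$ of length $n$, the type class $T_t$ has size $2^{nH(t)+O(\log n)}$ and $\lambda^{\otimes n}$-probability $2^{-nD(t\|\lambda)+O(\log n)}$ \cite{CK}. Besides Sion's minimax theorem \cite{Sion}, we use the following facts.
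\begin{enumerate}
\item[(F1)] For a state $\rho$, $F(\rho,X)^2=\inf\{\Tr XG: G>0,\ \Tr\rho G^{-1}\le1\}$ \cite{Alberti}.
\item[(F2)] Let $\alpha>1$ and $\theta=(\alpha-1)/\alpha$. Then $\|Y^{-\theta/2}XY^{-\theta/2}\|_\alpha^\alpha$ is jointly convex in $X\ge0$ and $Y>0$ \cite{FL}. If $X$ is a state and $X\le cY$, then $\|Y^{-\theta/2}XY^{-\theta/2}\|_\alpha\le c^\theta$ \cite{MDSFT}.
\item[(F3)] For $0<p<1$ and any matrix $B$, the function $X\mapsto\Tr(B^\dagger X^pB)^{1/p}$ is concave on $X\ge0$ \cite{Epstein}.
\item[(F4)] For $p>1$ and bipartite $X\ge0$, the maximum over states $\sigma$ of $\|(\sigma^{1/2p}\otimes\1)X(\sigma^{1/2p}\otimes\1)\|_p$ is multiplicative under tensor products of the operators $X$ \cite{DJKR}.
\end{enumerate}

\section{The compression task}\label{sec:task}

A code of block length $n$ consists of a maximally entangled state on $A_0B_0$ of Schmidt rank $K$, an encoding channel $\mathcal C:A^nA_0\to M$ for Alice, and a decoding channel $\mathcal D:MB_0\to\hat A^n$ for Bob. Together they implement a channel $\Lambda:A^n\to\hat A^n$. For this or any other CP map on $n$ copies, with Choi matrix $J$, put
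\[
 F(J)=F\big(\rho^{\otimes n},(\Lambda\otimes\id_{R^n})\rho^{\otimes n}\big).
\]
The error of the code is $\epsilon=1-F(J)$.

Let $Q\in[0,\infty)$ and $E\in[0,\infty]$. The \emph{error exponent} $\Eerr(E,Q)$ is the supremum of $\liminf_n-\frac1n\log\epsilon_n$ over sequences of codes with $\limsup\frac1n\log|M|\le Q$ and $\limsup\frac1n\log K\le E$. Let $F_n(Q)$ be the supremum of the fidelity over codes with $|M|\le2^{nQ}$ and arbitrary $K$. The \emph{assisted strong converse exponent} is
\[
 \Esc(Q)=\lim_{n\to\infty}-\tfrac1n\log F_n(Q)^2 .
\]
The existence of this limit is part of Theorem~\ref{thm:sc}.

Our converses use only two properties of a code. There are states $\sigma_n,\sigma'_n$ on $\hat A^n$ such that
\begin{equation}\label{dom}
 J\le|M|^2\,\1\otimes\sigma_n,\qquad \Lambda(\xi)\le|M|K\,\sigma'_n\quad\text{for all states }\xi .
\end{equation}
For the first, apply $X^{MY}\le|M|\,\1_M\otimes X^Y$ with $Y=A^nB_0$ to the Choi matrix of the map $A^n\to MB_0$, whose marginal is $\1_{A^n}\otimes\1_{B_0}/K$, and then apply $\mathcal D$. The second follows from $\Lambda(\xi)\le\mathcal D(\1_{MB_0})$.

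Two sources are equivalent if channels on the sender's system turn each into the other. They then have the same optimal error for all $n$, $K$ and $|M|$ \cite{KW}.

\section{The exponents}\label{sec:results}

We need the Koashi--Imoto theorem in the following form, with the redundant system already removed.

\begin{theorem}[\cite{KI02,HJPW}]\label{thm:KI}
Every source is equivalent to a \emph{reduced} source
\[
 \omega^{AR}=\bigoplus_jp_j\,\rho_j^{Q_jR},\qquad A=\bigoplus_jQ_j .
\]
This means that $\omega^A>0$, and that the identity is the only channel $\Gamma$ on the algebra $\cA=\bigoplus_jB(Q_j)$ with $(\Gamma\otimes\id)\omega=\omega$.
\end{theorem}

The source $\Omega$ is obtained by purifying each $\rho_j^{Q_jR}$ and giving the purifying system and a copy of $j$ to the reference.

Fix an eigenbasis $\{\ket u:u\in\cU\}$ of $\omega^A$ with each $\ket u$ in a single block $j(u)$, and let $\lambda(u)>0$ be the eigenvalues. For a distribution $t$ on $\cU$, let $t_C$ be the induced distribution of the block label. Define
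\[
 \cB=\big\{t:\ H(t)>Q+E\ \text{ or }\ H(t)-\tfrac12H(t_C)>Q\big\},\qquad
 \EO(E,Q)=\inf_{t\in\cB}D(t\|\lambda),
\]
with $\inf\emptyset=\infty$. Thus $\cB$ consists of the spectra for which $(E,Q)$ would violate (\ref{region}).

\begin{definition}
A source is \emph{rigid} if, for its reduced form $\omega$, the identity is the only CP map $\Gamma$ on $\cA$ with $(\Gamma\otimes\id)\omega=\omega$.
\end{definition}

\begin{theorem}\label{thm:err}
For every source and every rate pair,
\[
 \EO(E,Q)\le\Eerr(E,Q)\le2\,\EO(E,Q).
\]
If the source is rigid, then $\Eerr(E,Q)=\EO(E,Q)$.
\end{theorem}

\begin{remark}\label{rem:rigid}\upshape
Three classes of rigid sources are easy to describe.

(a) A source is rigid if the operators $\omega_Y=\Tr_R\,\omega(\1\otimes Y)$ span $\cA$. This holds for $\Omega$, so $\EO$ is its error exponent.

(b) Let $\rho^A>0$ and put $\Xi=(\rho^A)^{-1/2}\rho^{AR}(\rho^A)^{-1/2}$. A CP map fixing $\rho^{AR}$ becomes, after conjugation by $(\rho^A)^{\pm1/2}$, a unital CP map fixing all $\Xi_Y=\Tr_R\,\Xi(\1\otimes Y)$. Arveson's boundary theorem \cite{Arveson} says that a unital CP map on $B(A)$ fixing a self-adjoint set with trivial commutant is the identity. Hence the source is reduced and rigid whenever the $\Xi_Y$ have trivial commutant. This is a maximal rank condition on a linear system that depends linearly on $\Xi$. It holds for $\Xi=\1/|R|+G_1\otimes Y_1+G_2\otimes Y_2$, where $G_1,G_2$ are small Hermitian generators of $B(A)$ and $Y_1,Y_2$ are linearly independent, traceless and Hermitian. So it fails only on a null set. Thus almost all states with $|R|\ge2$ are rigid. Taking the $Y_i$ diagonal, so are almost all ensembles of three or more states.

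(c) Let $\omega=\sum_jp_j\proj j\otimes\rho_j^R$ with distinct $\rho_j$ and all $p_j>0$. A CP map fixing $\omega$ is a nonnegative matrix with $\sum_k\Gamma_{jk}p_k\rho_k=p_j\rho_j$. If it is stochastic, strict convexity of $\rho\mapsto\Tr\rho^2$ forces $\Gamma=\id$, so $\omega$ is reduced. It is rigid if and only if no $\rho_j$ is a convex combination of the others.
\end{remark}

The next theorem shows that the factor two is sharp. It concerns sources with a rare part that can be produced from the common part by a CP map.

\begin{theorem}\label{thm:two}
Let $\omega_1>0$ be a state on $A_1R$, and let $\omega_0=(\Theta\otimes\id)\omega_1$ be a state on $A_0R$, where $\Theta$ is CP. Suppose that $\omega_\gamma=(1-\gamma)\omega_1\oplus\gamma\omega_0$ is reduced for $0<\gamma\le\frac12$, with fixed blocks, each contained in $A_0$ or $A_1$. Let $\cU_0\subset\cU$ label the basis of $A_0$. Fix a rate pair such that $\cB\neq\emptyset$ and $z:=\inf_{t\in\cB}t(\cU_0)>0$. Then, as $\gamma\to0$, the exponents of $\omega_\gamma$ satisfy
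\[
 \EO=z\log\tfrac1\gamma+O(1),\qquad \Eerr=2z\log\tfrac1\gamma+O(1).
\]
\end{theorem}

\begin{remark}\upshape
In Remark~\ref{rem:rigid}(c), fix $d$ distinct states $\rho_j>0$ and vary the prior $p$. If none is a convex combination of the others, then $\Eerr=\EO$ for all priors and rates. Otherwise, say $\rho_0=\sum_{j\ne0}w_j\rho_j$. Give the letter $0$ probability $\gamma$ and make the others equally likely. Theorem~\ref{thm:two} applies with $\Theta(X)=(d-1)\sum_{j\neq0}w_j\bra jX\ket j\,\proj0$ whenever
\[
 \log(d-1)<\min\{2Q,Q+E\}<\log d ,
\]
and gives $\Eerr/\EO\to2$. So for these sources the supremum of the ratio is either exactly $1$ or exactly $2$, with or without entanglement. An example of the second kind has $d=3$ and a reference bit with conditional distributions $(\frac14,\frac34)$, $(\frac12,\frac12)$ and $(\frac34,\frac14)$.
\end{remark}

For the strong converse exponent the source need not be reduced. Let $\alpha>1$ and $\theta=(\alpha-1)/\alpha$. For $J\ge0$ on $A\hat A$, a state $\mu$ on $A$ and a state $\sigma>0$ on $\hat A$, put
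\[
 N(J;\mu,\sigma)=\Big\|\big(\mu^{\frac{1-\theta}2}\otimes\sigma^{-\frac\theta2}\big)J\big(\mu^{\frac{1-\theta}2}\otimes\sigma^{-\frac\theta2}\big)\Big\|_\alpha,\qquad
 N(J)=\inf_{\sigma>0}\max_\mu N(J;\mu,\sigma).
\]
For a channel, $I_\alpha(J)=\frac1\theta\log N(J)$ is its sandwiched R\'enyi mutual information \cite{GW}. We use the same definition for every nonzero CP map, and set
\[
 v_\alpha=\sup_{J\ge0,\ J\ne0}\frac{F(J)^2}{N(J)} .
\]

\begin{theorem}\label{thm:sc}
For every source, every code satisfies $(1-\epsilon)^2\le|M|^{2\theta}v_\alpha^n$ for all $\alpha>1$. With unlimited entanglement these bounds are exponentially tight: for all $Q\ge0$,
\[
 \Esc(Q)=\sup_{\alpha>1}\big\{-\log v_\alpha-2\theta Q\big\}
 =\sup_{\alpha>1}\ \inf_J\Big\{-\log F(J)^2+\frac{\alpha-1}\alpha\big(I_\alpha(J)-2Q\big)\Big\},
\]
where $J$ ranges over the Choi matrices of nonzero CP maps on a single copy of $A$.
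\end{theorem}

\begin{remark}\upshape
For a pure source with marginal $\rho$, one has $F(J)^2=\bra\phi J\ket\phi$ with $\ket\phi=\sum_u\lambda(u)\ket{uu}$. H\"older's inequality with $\mu\propto\rho^\alpha$ gives $v_\alpha\le\|\rho\|_\alpha^2$. The filter $X\mapsto\rho^{\alpha-1}X\rho^{\alpha-1}$, with $\sigma\propto\rho^\alpha$, attains this value. Hence $\Esc(Q)=\sup_{\alpha>1}2\theta(S_\alpha(\rho)-Q)$, where $S_\alpha$ is the R\'enyi entropy. This agrees with the expression in \cite{BY}.

No analogue of Theorem~\ref{thm:err} holds below the optimal rate. The isotropic source $s\Phi_d+(1-s)\1/d^2$, with $\Phi_d$ maximally entangled and $0<s\le1$, is rigid, and its $\Omega$ has exponent $2(\log d-Q)$ for $Q<\log d$. Its own exponent tends to zero with $s$, since Bob can output the maximally mixed state.
\end{remark}

We now give the three codes.

\begin{proof}[ of Theorem~\ref{thm:err} (achievability)]
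We run the code of \cite{KW} with types in place of typical sets. Alice measures the block labels $j^n$, whose type we call $q$. She then tests whether her system lies in the span of the strings $u^n$ with labels $j^n$ and type outside $\cB$. If not, she announces a failure. This span has dimension at most $(n+1)^{|\cU|}2^{nh}$, where $h$ is the largest value of $H(t)-H(q)$ over types $t\notin\cB$ with $t_C=q$.

Alice sends $q$, the state in the span, and the index of $j^n$ in its type class. For the index she uses dense coding with $n\min\{E,\frac12H(q)\}$ ebits. Up to $O(\log n)$, the number of qubits is
\[
 n\big(h+\max\{H(q)-E,\tfrac12H(q)\}\big)\le nQ .
\]
Given $j^n$, the fidelity with the purification is at least the probability of passing the test. The error for $\Omega$, and hence for $\omega$, is therefore at most the probability of a type in $\cB$. This is at most $(n+1)^{|\cU|}2^{-n\EO}$.
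\end{proof}

\begin{proof}[ of Theorem~\ref{thm:two}]
The set $\cB$ does not depend on $\gamma$, and $D(t\|\lambda)=t(\cU_0)\log\frac1\gamma+O(1)$ uniformly in $t$. This gives the first formula. The upper bound in the second is the converse of Theorem~\ref{thm:err}, so it remains to give a code.

Decompose $\omega_\gamma^{\otimes n}=\bigoplus_Z\omega_Z$ according to the set $Z$ of positions lying in $A_0$. Then
\[
 \omega_\emptyset=(1-\gamma)^n\omega_1^{\otimes n},\qquad
 \omega_Z=w_Z(\Theta^{\otimes Z}\otimes\id)\omega_\emptyset,\qquad
 w_Z=\big(\tfrac\gamma{1-\gamma}\big)^{|Z|}.
\]
Alice measures $Z$. If $|Z|<nz$, no type in $\cB$ can occur, and the preceding code transmits her system without error. If $|Z|\ge nz$, she announces a failure, and Bob outputs a fixed state on $A_1^n$.

Bob makes up the missing components when he learns that $Z=\emptyset$. Let
\[
 Y=\sum_{|Z'|\ge nz}w_{Z'}\,\Theta^*(\1)^{\otimes Z'},\qquad
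 \delta=(C\gamma^z)^n,\qquad C=4\max\{1,\|\Theta^*(\1)\|_\infty\}.
\]
Both $\|Y\|_\infty$ and the failure probability are at most $\delta$, and $\delta\le1$ for small $\gamma$. Bob applies the instrument whose branches are the maps $w_{Z'}\Theta^{\otimes Z'}$ for $|Z'|\ge nz$, together with $X\mapsto\sqrt{\1-Y}X\sqrt{\1-Y}$.

The output $\bigoplus_Z\tau_Z$ now has $\tau_Z=\omega_Z$ for \emph{every} $Z\neq\emptyset$, while $\|\tau_\emptyset-\omega_\emptyset\|_1\le3\delta$. Let $m$ be the smallest eigenvalue of $\omega_1$, so that $\omega_\emptyset\ge(m/2)^n\1$ on $A_1^nR^n$. The operator $X=\sqrt{\tau_\emptyset}-\sqrt{\omega_\emptyset}$ solves $\sqrt{\tau_\emptyset}X+X\sqrt{\omega_\emptyset}=\tau_\emptyset-\omega_\emptyset$, which gives $\|X\|_2\le3\delta(2/m)^{n/2}$. Since $F(\omega,\tau)\ge\Tr\sqrt\omega\sqrt\tau$,
\[
 \epsilon\le\tfrac12\|X\|_2^2\le5\,(2C^2/m)^n\gamma^{2nz}.
\]
Thus $\Eerr\ge2z\log\frac1\gamma-\log(2C^2/m)$.
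\end{proof}

For Theorem~\ref{thm:sc}, we attach two costs to a Choi matrix on $n$ copies:
\[
 a(J)=\|\Tr_{\hat A^n}J\|_\infty,\qquad b(J)=\|J\|_\infty\operatorname{rank}(\Tr_{A^n}J).
\]
The functions $F^2\le a\le b$ are homogeneous of degree one and multiplicative under tensor products. Also, $F$ is monotone and subadditive, because $X\mapsto\Tr\sqrt X$ is.

\begin{lemma}\label{lem:code}
Let $a(J)\le1$, $b(J)\le|M|^2$ and $L>0$. Then there is a code with message dimension $|M|$ and fidelity at least $L^{-1/2}\big(F(J)-4|M||A|^ne^{-L/2}\big)$.
\end{lemma}

\begin{lemma}\label{lem:flat}
For every $\alpha>1$ and $0<v<v_\alpha$ there are $n$ and a nonzero $J\ge0$ on $n$ copies with $F(J)^2\ge v^na(J)^{1-\theta}b(J)^\theta$.
\end{lemma}

\begin{proof}[ of Theorem~\ref{thm:sc} (achievability)]
To each $J$ on $\ell$ copies with $F(J)>0$, associate the nonnegative numbers
\[
 x=\tfrac1\ell\log\big(a(J)/F(J)^2\big),\qquad y=\tfrac1\ell\log\big(b(J)/F(J)^2\big).
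\]
Let $k=\lceil n/\ell\rceil$, $|M|=\lfloor2^{nQ}\rfloor$ and $L=n^2$. Apply Lemma~\ref{lem:code} to $J^{\otimes k}/\max\{a(J)^k,b(J)^k/|M|^2\}$. The subtracted term is $e^{-n^2/2+O(n)}$, so it is negligible. Padding with locally prepared copies turns the resulting code into one of length $n$ with at least the same fidelity. Hence
\[
 \limsup_n-\tfrac1n\log F_n(Q)^2\le\max\{x,\,y-2Q\}.
\]
The closure $\mathcal S$ of the set of all pairs $(x,y)$ is convex, since tensor products give all rational convex combinations. By the minimax theorem,
\[
 \inf_{\mathcal S}\max\{x,y-2Q\}=\max_{0\le\theta\le1}g(\theta),\qquad
 g(\theta)=\inf_{\mathcal S}\{(1-\theta)x+\theta y\}-2\theta Q .
\]
The function $g$ is finite and concave, so its maximum equals its supremum over $0<\theta<1$. There Lemma~\ref{lem:flat} gives $g(\theta)\le-\log v_\alpha-2\theta Q$.
\end{proof}

\section{Converse}\label{sec:converse}

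Each converse rests on a statement about one copy of the source. For a linear map $\mathcal L$ on $\cA$, let $\|\mathcal L\|$ be the largest modulus of a matrix element $\bra c\mathcal L(\ket a\bra b)\ket{c'}$, where $a,b,c,c'\in\cU$ and $j(a)=j(b)$.

\begin{lemma}\label{lem:stab}
For every reduced source there is $\kappa\ge1$ such that
\[
 \|\Gamma-\id\|\le\kappa\,\|(\Gamma\otimes\id)\omega-\omega\|_1
\]
for all channels $\Gamma$ on $\cA$. If the source is rigid, $\kappa$ can be chosen so that this holds for all CP maps on $\cA$.
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $\alpha>1$ and $v>v_\alpha$. There are an operator $W>0$ on $A\hat A$ and a state $\mu>0$ on $A$ such that:
\begin{enumerate}
\item $F(J)^2\le\Tr JW^{\otimes n}$ for all $n$ and all $J\ge0$ on $n$ copies;
\item for every state $\sigma$, the operator
$Z(\mu,\sigma)=\big(\mu^{-\frac{1-\theta}2}\otimes\sigma^{\frac\theta2}\big)W\big(\mu^{-\frac{1-\theta}2}\otimes\sigma^{\frac\theta2}\big)$
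satisfies $\|Z(\mu,\sigma)\|_{1/\theta}\le v$.
\end{enumerate}
\end{lemma}

The converse of Theorem~\ref{thm:err} follows from a bound at finite block length. The idea is that a code with very small error must transmit even an unlikely type class faithfully. We write $\lambda$ also for the product distribution on strings.

\begin{proposition}\label{prop:finite}
For every source there is $c_0>0$ with the following property. Let a code of block length $n$ and a type $t$ of length $n$ satisfy
\begin{equation}\label{toolarge}
 |T_t|>2|M|K\qquad\text{or}\qquad|T_t|^2>2|M|^2|T_{t_C}| ,
\end{equation}
and put $\pi=\lambda(T_t)$. Then $\epsilon\ge c_0\,\pi^2/n^8$. If the source is rigid, then $\epsilon\ge c_0\,\pi/n^7$.
\end{proposition}

\begin{proof}
Take the source to be reduced. We may assume that Bob ends by measuring the block labels, since this cannot lower the fidelity. Put
\[
 \delta=5\kappa\,\frac{n\sqrt\epsilon}\pi\quad\text{in general},\qquad
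 \delta=5\kappa\sqrt{\frac{n\epsilon}\pi}\quad\text{in the rigid case}.
\]
We assume $\delta\le\lambda_{\min}/(20n^3)$ and show that both inequalities in (\ref{toolarge}) fail. This proves the claim with $c_0=(\lambda_{\min}/100\kappa)^2$. In either case the assumption implies $\epsilon\le\pi/n$, and we have $5\sqrt{\epsilon/\pi}\le\delta$.

\emph{Conditioning on the other outputs.}
Let $\tau=(\Lambda\otimes\id)\omega^{\otimes n}$. By Uhlmann's theorem, $\tau$ and $\omega^{\otimes n}$ have purifying vectors at distance $\sqrt{2\epsilon}$. Applying a projector $P$ with $p=\Tr P\omega^{\otimes n}\ge\epsilon$ to both vectors gives
\begin{equation}\label{proj}
 \|P\tau P-P\omega^{\otimes n}P\|_1\le\sqrt{2\epsilon}\,\big(2\sqrt p+\sqrt{2\epsilon}\big)\le5\sqrt{\epsilon p}.
\end{equation}
Fix a position $i$ and a set $T\subset\cU^{n-1}$ with $\lambda(T)\ge\pi/n$. Let $P_T$ project the outputs at the other positions onto $T$, and define a CP map on $\cA$ by
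\[
 \Gamma_T(X)=\lambda(T)^{-1}\Tr_{\neq i}\Big[P_T\,\Lambda\big(X_i\otimes(\omega^A)^{\otimes(n-1)}\big)\Big].
\]
By (\ref{proj}), $\|(\Gamma_T\otimes\id)\omega-\omega\|_1\le5\sqrt{\epsilon/\lambda(T)}$. Lemma~\ref{lem:stab} therefore gives
\begin{equation}\label{close}
 \|\Gamma_T-\id\|\le5\kappa\sqrt{\epsilon/\lambda(T)}
\end{equation}
if the source is rigid. For an arbitrary source it gives (\ref{close}) when $T=\cU^{n-1}$, because $\Gamma_T$ is then a channel.

Write an isometric extension of $\Lambda$ as $\ket u\mapsto\sum_v\ket v\otimes g_{v|u}$, where $u,v\in\cU^n$ and the $g_{v|u}$ are vectors in the environment. Put $g_u=g_{u|u}$, and let $(a,w)$ be the string with $a$ at position $i$ and $w$ elsewhere. Then
\[
 \lambda(T)\bra c\Gamma_T(\ket a\bra b)\ket{c'}
 =\sum_w\sum_{v\in T}\lambda(w)\,\big\langle g_{(c',v)|(b,w)},\,g_{(c,v)|(a,w)}\big\rangle .
\]
Comparing with the matrix elements of the identity, we obtain
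\begin{align}
 \sum_w\sum_{v\in T}\lambda(w)\|g_{(c,v)|(a,w)}\|^2&\le\lambda(T)\|\Gamma_T-\id\| &&\text{if }a\ne c,\label{flip}\\
 \sum_{v\in T}\lambda(v)\|g_{(a,v)}-g_{(b,v)}\|^2&\le4\lambda(T)\|\Gamma_T-\id\| &&\text{if }j(a)=j(b).\label{phase}
\end{align}
For (\ref{phase}), expand $\sum_{w}\sum_{v\in T}\lambda(w)\|g_{(a,v)|(a,w)}-g_{(b,v)|(b,w)}\|^2$ into four matrix elements, and then keep only the terms with $w=v$.

For each letter $c$ with $t(c)>0$, let $T^c=\{v:(c,v)\in T_t\}$. Then $\lambda(T^c)=\pi t(c)/\lambda(c)\ge\pi/n$. We claim that for each of these sets $T$, the left sides of (\ref{flip}) and (\ref{phase}) are at most $\delta\lambda(T)$ and $4\delta\lambda(T)$. In the rigid case this is (\ref{close}). In general, enlarge the sums to $\cU^{n-1}$ and use $5\kappa\sqrt\epsilon\le\delta\lambda(T^c)$.

\emph{The strings in $T_t$ are preserved.}
Draw an input string from $\lambda$ and measure the output. By (\ref{proj}), the output lies in $T_t$ with probability at least $\pi(1-\delta)$. By (\ref{flip}), the probability that it lies in $T_t$ and differs from the input at position $i$ is at most $\delta\sum_c\lambda(T^c)\le\delta\pi/\lambda_{\min}$. A union bound over $i$ shows that, for $u$ uniform in $T_t$,
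\begin{equation}\label{diag}
 \Ex\|g_u\|^2\ge1-2n\delta/\lambda_{\min}\ge\tfrac12 .
\end{equation}
Now $\|g_u\|^2=\bra u\Lambda(\proj u)\ket u\le|M|K\bra u\sigma'_n\ket u$ by (\ref{dom}). Summing over $T_t$ gives $|T_t|\le2|M|K$.

\emph{So are their superpositions within a block.}
Let $u[i\to b]$ be $u$ with its $i$th letter replaced by $b$. Conditional on $u_i=a$, the rest of $u$ is uniform in $T^a$. So (\ref{phase}) bounds the conditional mean of $\|g_u-g_{u[i\to b]}\|^2$ by $4\delta$ for each $b$ in the block of $a$. Let $\chi_{ik}$ be the indicator of $j(u_i)=j(u_k)$. Summing over $b$, we get
\[
 \Ex\,\chi_{ik}\|g_u-g_{u[i\to u_k]}\|^2\le4|\cU|\delta .
\]
Let $u'$ be $u$ with positions $i$ and $k$ exchanged. Then $u'$ is also uniform, and $u[i\to u_k]=u'[k\to u'_i]$. Hence
\begin{equation}\label{swap}
 \Ex\,\chi_{ik}\|g_u-g_{u'}\|^2\le16|\cU|\delta .
\end{equation}

The block labels partition $T_t$ into $N_C=|T_{t_C}|$ fibres of equal size $N_Q$. Starting from $u$, for $k=1,\dots,n$ exchange position $k$ with a uniformly random position $i\ge k$ that has the same block label. Every intermediate string is uniform in $T_t$. Given $u$, the last string $\tilde u$ is uniform in the fibre of $u$. By (\ref{swap}), summed over $i$, each step has mean square increment at most $16n|\cU|\delta$. The triangle inequality then gives $\Ex\|g_u-g_{\tilde u}\|^2\le16n^3|\cU|\delta$.

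Let $\bar g_f$ be the average of $g_u$ over a fibre $f$. Using (\ref{diag}) and $|\cU|\le1/\lambda_{\min}$,
\[
 \frac1{N_C}\sum_f\|\bar g_f\|^2=\Ex\|g_u\|^2-\tfrac12\Ex\|g_u-g_{\tilde u}\|^2\ge1-\frac{10n^3\delta}{\lambda_{\min}}\ge\frac12 .
\]
Evaluating the first inequality of (\ref{dom}) on the vector $\sum_{u\in f}\ket u\ket u$ gives
\[
 N_Q^2\|\bar g_f\|^2\le|M|^2\sum_{u\in f}\bra u\sigma_n\ket u .
\]
Summing over $f$ yields $N_CN_Q^2\le2|M|^2$, that is, $|T_t|^2\le2|M|^2|T_{t_C}|$.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:err} (converse)]
Let $t\in\cB$ and choose types $t_n\to t$. For any sequence of codes with rates at most $(E,Q)$, the type $t_n$ satisfies (\ref{toolarge}) for all large $n$. Its probability is $2^{-nD(t\|\lambda)+o(n)}$. By Proposition~\ref{prop:finite}, $\limsup_n-\frac1n\log\epsilon_n$ is at most $2D(t\|\lambda)$, and at most $D(t\|\lambda)$ if the source is rigid. Take the infimum over $t$.
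\end{proof}

\begin{proof}[ of Theorem~\ref{thm:sc} (converse)]
Let $J$ be the Choi matrix of a code and $\sigma_n$ the state in (\ref{dom}). We may take $\sigma_n>0$, at the price of a factor arbitrarily close to one. For $v>v_\alpha$, take $W$ and $\mu$ from Lemma~\ref{lem:dual}, and put $X=\mu^{-(1-\theta)/2}W\mu^{-(1-\theta)/2}$. The exponents $\alpha$ and $1/\theta$ are conjugate, so H\"older's inequality gives
\[
 F(J)^2\le\Tr JW^{\otimes n}
 \le N(J;\mu^{\otimes n},\sigma_n)\,\big\|\sigma_n^{\theta/2}X^{\otimes n}\sigma_n^{\theta/2}\big\|_{1/\theta}.
\]
The state $\sqrt{\mu^{\otimes n}}J\sqrt{\mu^{\otimes n}}$ is at most $|M|^2\mu^{\otimes n}\otimes\sigma_n$, so (F2) bounds the first factor by $|M|^{2\theta}$. By (F4) and Lemma~\ref{lem:dual}, the second is at most $v^n$. Now let $v\to v_\alpha$.
\end{proof}

\section{Proofs of the lemmas}\label{sec:lemmas}

\begin{proof}[ of Lemma~\ref{lem:code}]
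The code is a form of port-based teleportation \cite{IH}, analysed with the operator Chernoff argument of \cite{AW}. Let $B\subset\hat A^n$ be the support of $\Tr_{A^n}J$, and put $r=|B|$, $m=|M|^2$ and $X=rJ/m$. Then $0\le X\le\1$ and $\Tr_BX\le(r/m)\1$.

On $A^nB_1\cdots B_m$, let $X_i$ be $X$ acting on $A^nB_i$. Let $Y=\sum_iX_i$, and let $\Pi$ be the spectral projector of $Y$ for $[0,L]$. Since $e^X\le\1+2X$, we have $\Tr_Be^X\le r(1+2/m)\1$. Splitting off one $X_i$ at a time with the Golden--Thompson inequality gives
\[
 \Tr(\1-\Pi)\le e^{-L}\Tr e^Y\le e^{2-L}|A|^nr^m .
\]

Alice and Bob share $m$ maximally entangled states of Schmidt rank $r$, with Bob's halves in $B_1,\dots,B_m$. The operators $E_i=\Pi X_i\Pi/L$ sum to at most $\1$. Alice measures her input and her halves with the POVM formed by the transposes $E_i^T$ and one further element. She sends $i$ by dense coding, or the index $1$ after the further outcome. Bob outputs $B_i$.

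Outcome $i$ contributes the Choi matrix $J_i=r^{-m}\Tr_{B_{\ne i}}E_i$. With $\1$ in place of $\Pi$, this would equal $J/(mL)$. Since $\|X_i-\Pi X_i\Pi\|_1\le2\Tr(\1-\Pi)$,
\[
 \Big\|L\sum_iJ_i-J\Big\|_1\le\eta:=2m|A|^ne^{2-L}.
\]
So $J\le LJ_{\rm code}+\eta\1_{A^nB}$, and $F(J)\le\sqrt L\,F(J_{\rm code})+\sqrt{\eta r}$. Finally, $\sqrt{\eta r}\le4|M||A|^ne^{-L/2}$.
\end{proof}

\begin{proof}[ of Lemma~\ref{lem:flat}]
Choose $J_1$ on one copy and $\sigma>0$ such that $F(J_1)^2/N_1>v$, where $N_1=\max_\mu N(J_1;\mu,\sigma)$. We write $\lesssim$ for inequality up to a factor polynomial in $n$.

Pinch $J_1^{\otimes n}$ with the projectors $\Pi\otimes S$, where $\Pi$ is an isotypic projector of the permutation action on $A^n$ and $S$ is an eigenprojector of $\sigma^{\otimes n}$. There are polynomially many of them. Each block $(\Pi\otimes S)J_1^{\otimes n}(\Pi\otimes S)$ is permutation invariant. It therefore lies in an algebra of polynomial dimension and has polynomially many distinct eigenvalues. By the pinching inequality and subadditivity of $F$, some block has an eigenvalue $c>0$ whose eigenprojector $P$ satisfies
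\[
 F(J_1)^{2n}\lesssim F(cP)^2 .
\]
Put $J=cP$, and let $s$ be the eigenvalue of $\sigma^{\otimes n}$ on the corresponding $S$. Then $b(J)\le c\Tr S\le c/s$.

By Schur--Weyl duality, the range of $\Pi$ is the tensor product of an irreducible representation of the symmetric group with a space of polynomial dimension. The operator $\Tr_{\hat A^n}P$ is permutation invariant, so it acts as the identity on the first factor. Hence $a(J)\lesssim c\Tr P/\Tr\Pi$, and
\[
 a(J)^{1-\theta}b(J)^\theta\lesssim c\,s^{-\theta}\Big(\frac{\Tr P}{\Tr\Pi}\Big)^{1/\alpha}
 \le N\Big(J_1^{\otimes n};\frac\Pi{\Tr\Pi},\sigma^{\otimes n}\Big)\le N_1^n .
\]
The middle inequality follows by compressing the operator inside the norm with $P$, and the last is (F4). For large $n$, the strict inequality $F(J_1)^2/N_1>v$ absorbs the polynomial factors.
\end{proof}

\begin{proof}[ of Lemma~\ref{lem:stab}]
Suppose the claim fails. Then there are maps $\Gamma_k\ne\id$ of the stated kind such that $\mathcal L_k=(\Gamma_k-\id)/\|\Gamma_k-\id\|$ satisfies $(\mathcal L_k\otimes\id)\omega\to0$. Pass to a subsequence with $\mathcal L_k\to\mathcal L$. Then $\|\mathcal L\|=1$ and $(\mathcal L\otimes\id)\omega=0$.

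For $s\ge0$, the map $e^{s\mathcal L_k}$ is a Poisson mixture of powers of $\Gamma_k$. It is thus CP, and a channel if $\Gamma_k$ is. The same holds for the limit $e^{s\mathcal L}$, which fixes $\omega$. By Theorem~\ref{thm:KI}, or by rigidity, $e^{s\mathcal L}=\id$ for all $s\ge0$. So $\mathcal L=0$, a contradiction.
\end{proof}

\begin{proof}[ of Lemma~\ref{lem:dual}]
Fix $v'$ with $v_\alpha<v'<v$, and put $\beta=1/\theta$.

\emph{Choice of $W$.}
By (F2), the set of pairs $(J,\sigma)$ with $\max_\mu N(J;\mu,\sigma)<1$ is convex. Hence so is its projection $\mathcal K=\{J\ge0:N(J)<1\}$. Taking $\mu$ maximally mixed shows that $\mathcal K$ is bounded. By homogeneity and continuity, $v_\alpha$ is the maximum of $F(J)^2$ on the closure of $\mathcal K$.

For $G>0$ on $\hat AR$, define $W_G$ by $\Tr JW_G=\Tr G(\Lambda\otimes\id)\rho$. Then $W_G\ge0$, and the operator defined in the same way by $G^{\otimes n}$ and $\rho^{\otimes n}$ is $W_G^{\otimes n}$. The set of $G$ in (F1) is convex, and $\Tr JW_G$ is bilinear. The minimax theorem gives such a $G$ with $\sup_{J\in\mathcal K}\Tr JW_G<v'$. Add a small multiple of $\1$ to $W_G$ to obtain $W>0$ with
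\begin{equation}\label{Wbound}
 \Tr JW\le v'N(J)\qquad\text{for all }J\ge0 .
\end{equation}
Property 1 follows from (F1) applied to $G^{\otimes n}$.

\emph{A stationarity condition.}
Let $X>0$ on $A\hat A$, $s\ne0$ and $p>1$, and put $X_\mu=\mu^{s/2}X\mu^{s/2}$. We claim that, on states $\mu>0$,
\begin{equation}\label{stat}
 \Tr X_\mu^p\ \text{ is stationary at }\mu\quad\Longleftrightarrow\quad\Tr_{\hat A}X_\mu^p\propto\mu
\end{equation}
(compare \cite{HT}). Indeed, for Hermitian $V$ on $A$, put $L_h=(\1+hV)\mu^{s/2}$ and $\mu_h\propto(L_h^\dagger L_h)^{1/s}$. These curves have all possible tangent directions at $h=0$. Along them the function equals $\Tr(L_hXL_h^\dagger)^p/[\Tr(L_hL_h^\dagger)^{1/s}]^{sp}$. Its logarithmic derivative at $h=0$ is $2p\,(\Tr VX_\mu^p/\Tr X_\mu^p-\Tr V\mu)$, which proves (\ref{stat}).

\emph{Choice of $\mu$.}
Let $\Psi(\mu,\sigma)=\Tr Z(\mu,\sigma)^\beta$ and fix $\sigma>0$. As a function of $\mu$, it diverges at the boundary of the state space, so it has a minimizer $\mu>0$. Put $Z=Z(\mu,\sigma)$ and $\Psi=\Tr Z^\beta$. By (\ref{stat}), $\Tr_{\hat A}Z^\beta\propto\mu$. Consider
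\[
 J=\big(\mu^{-\frac{1-\theta}2}\otimes\sigma^{\frac\theta2}\big)Z^{\beta-1}\big(\mu^{-\frac{1-\theta}2}\otimes\sigma^{\frac\theta2}\big).
\]
Since $(\beta-1)\alpha=\beta$, we have $\Tr JW=\Psi=N(J;\mu,\sigma)^\alpha$. The function $\nu\mapsto N(J;\nu,\sigma)^\alpha$ is concave by (F3), and it is stationary at $\nu=\mu$ by (\ref{stat}). It is therefore maximal there, so $N(J)\le\Psi^{1-\theta}$. Now (\ref{Wbound}) gives $\Psi^\theta\le v'$.

We have shown that $\inf_\mu\Psi(\mu,\sigma)\le v'^{\,\beta}$ for every $\sigma>0$. Write
\[
 \Psi(\mu,\sigma)=\Tr\big[W^{1/2}\big(\mu^{-(1-\theta)}\otimes\sigma^\theta\big)W^{1/2}\big]^\beta .
\]
This is monotone and homogeneous in $\sigma$, so the bound extends to singular $\sigma$. It is concave in $\sigma$ by (F3). It is convex in $\mu$, because $x^{-(1-\theta)}$ is operator convex and $X\mapsto\Tr X^\beta$ is convex and monotone. By the minimax theorem, $\inf_\mu\max_\sigma\Psi\le v'^{\,\beta}<v^\beta$, which gives property 2.
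\end{proof}

\section{Discussion}\label{sec:disc}

The equality of the rate regions of $\omega$ and $\Omega$, proved in \cite{KW}, extends to the error exponent for rigid sources. For them, coding for $\Omega$ loses nothing on the exponential scale, at any entanglement rate. For other sources a better code can at most square the error on that scale, and Theorem~\ref{thm:two} shows that this limit is approached. Below the optimal rate, $\Omega$ no longer determines the exponent even up to a constant factor. With unlimited entanglement, Theorem~\ref{thm:sc} gives it for each $\alpha$ through a convex optimization on one copy of the source.

Two problems remain open. We have not determined the exact error exponent of a general non-rigid source. Rigidity is not necessary for $\Eerr=\EO$: two distinct non-orthogonal pure states are fixed by a rescaled unambiguous discrimination map, yet their unassisted exponent is the Schumacher one \cite{Hayashi}. We have also not determined the strong converse exponent with limited or no entanglement. The converse in Theorem~\ref{thm:sc} still applies there, but the code of Lemma~\ref{lem:code} uses exponentially many ebits in the block length.

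\end{document}
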